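\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}

\title{Refutation of Dense Subhypergraphs in Sparse Random Hypergraphs:\\
Subgraph Counts Beat Input-Independent Semidefinite Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an $r$-uniform Erd\H{o}s--R\'enyi hypergraph with $n$ vertices and average degree of order $n^\theta$. We study the task of certifying an upper bound on the number of edges inside every set of $k=n^\gamma$ vertices, for fixed $r\ge2$ and $\theta,\gamma\in(0,1/2)$. Counting subgraphs of constant size certifies the \emph{log-density} bound $k\,n^{\gamma\theta+\epsilon}$. We prove that semidefinite programming is polynomially worse: its threshold is $k\,n^{\min(\gamma,\theta)/2}$. Constant-degree sum-of-squares attains this exponent. No semidefinite relaxation of size $\exp(n^{o(1)})$ whose constraints are independent of the input improves it. Neither does sum-of-squares of degree $n^{o(1)}$ with the edge count imposed as an inequality constraint.

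The separation already holds for graphs. It also shows that these relaxations have integrality gap at least $n^{1/5-o(1)}$ for the smallest $m$-edge subgraph problem, which has a polynomial-time $O(n^{0.172})$-approximation. The lower bounds do not apply to programs with input-dependent minimum-degree constraints.
\end{abstract}

\tableofcontents

\section{Introduction}

Low-degree polynomials and semidefinite programs are two of the main sources of evidence for average-case hardness. They are widely expected to predict the same thresholds on random inputs without algebraic structure. Dense subgraphs of random graphs have seemed to confirm this. Suppose that $G^r(n^\gamma,n^{-\alpha})$ is planted in $G^r(n,n^{-\beta})$, with $\gamma<1/2$. Dhawan, Mao, and Wein \cite{DMW} proved that low-degree tests succeed for $\alpha<\beta\gamma$ and fail for $\alpha>\beta\gamma$. For graphs, Jones, Potechin, Rajendran, and Xu \cite{JPRX} proved a sum-of-squares (SoS) lower bound in the same region $\alpha>\beta\gamma$.

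As \cite{DMW} emphasizes, the two methods address different tasks. A relaxation must \emph{refute} the presence of any dense subgraph, while a test only has to detect a particular planted one. This explains why relaxations should be suboptimal tests when $\gamma>1/2$. It leaves open a more basic question: when both methods are asked to refute, is semidefinite programming at least as strong as low-degree polynomials?

We show that for the standard relaxations it is not. Put $\theta=r-1-\beta$, so that the average degree has order $n^\theta$, and assume $\theta,\gamma\in(0,1/2)$. Up to arbitrarily small powers of $n$, the two methods certify the following numbers of edges per vertex on sets of size $n^\gamma$:
\[
\underbrace{n^{\gamma\theta}}_{\text{subgraph counts}}
\qquad\ll\qquad
\underbrace{n^{\min(\gamma,\theta)/2}}_{\text{semidefinite relaxations}} .
\]
The second exponent is exact, both for SoS and for the best input-independent semidefinite relaxation of size $\exp(n^{o(1)})$. Between the two bounds, all of these programs fail at a task that a constant-degree polynomial performs.

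Such a lower bound cannot be explained by a planted distribution that fools low-degree tests, because every hypergraph with a dense set is caught by the subgraph count. We use a \emph{signed} distribution instead. Informally, our pseudo-solution is a union of far too many edges and a negative number of isolated vertices, which cancels the excess in the vertex count. To expose the negative mass, a polynomial must distinguish degree zero from degree one. We add a few large stars, on which any such polynomial is large. This restores positivity.

\subsection{Relation to prior work}

\paragraph{Integrality gaps.}
Sherali--Adams gaps at the log-density threshold appear in \cite{BCGVZ,CM}, and the SoS gap at this threshold appears in \cite{JPRX}. The latter was presented as determining the power of SoS for $k\le\sqrt n$, on the grounds that SoS captures the algorithm of \cite{BCCFV}. However, the linear program in \cite{BCCFV} requires every selected vertex to have many selected neighbors. We show that this input-dependent requirement matters. Without it, the lower bound of \cite{JPRX} can be increased by a polynomial factor whenever $1/2<\beta<1$ and $\gamma<1/2$.

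\paragraph{Low-degree thresholds and small dense subgraphs.}
For $\gamma<1/2$, the line $\alpha=\beta\gamma$ is also the low-degree threshold for recovery \cite{FS}. Refutation by polynomials was formalized in \cite{KVWX}. Our certificate uses the fact that large log-density forces a dense subgraph of bounded size; see \cite{BCCFV,BC} for graphs and \cite{KW} for hypergraphs. We do not claim this fact as new. We include a short proof, adapted from the caterpillars of \cite{BCCFV}.

\paragraph{Easy problems that are hard for SoS.}
Known examples include parity equations \cite{Gri} and certain scheduling instances \cite{KLM}. Our example has a polynomial gap on ordinary Erd\H{o}s--R\'enyi inputs. It is motivated by the theorem of \cite{BRST} that the Blakley--Roy inequality for odd paths has no SoS proof in the algebra of graph densities. The use of Markov's inequality to show that low-degree polynomials cannot separate zero from one goes back to \cite{NS}.

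\paragraph{General semidefinite relaxations.}
Lee, Raghavendra, and Steurer \cite{LRS} transferred SoS lower bounds to arbitrary semidefinite relaxations, using entropy to approximate a positive semidefinite (PSD) factorization by low-degree squares. Kothari and Lin \cite{KL} recently obtained exponential bounds for constraint satisfaction problems. Section~\ref{sec:sdp} follows the strategy of \cite{LRS}, and we claim no priority for the approximation lemma used there. We give a full proof because we need a transfer that preserves the number of vertices and the law of the input.

\subsection*{Notation}
We identify a hypergraph with its edge set, and a set of vertices with its indicator vector $x$. Write $x_S=\prod_{u\in S}x_u$, $|x|=\sum_ux_u$, and $e_G(x)=\sum_{e\in G}x_e$. Polynomials in $x$ are reduced modulo $x_u^2=x_u$. The letters $C,c$ denote positive constants depending only on $r$, which may change from line to line. The number of vertices is always sufficiently large, and w.h.p.\ means with probability $1-o(1)$.

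\section{Main results}

\begin{definition}
A \emph{degree-$D$ pseudo-expectation} is a linear functional $\pE$ on polynomials of degree at most $D$ such that $\pE1=1$ and $\pE f^2\ge0$ whenever $2\deg f\le D$. It \emph{satisfies} $g\ge0$ if $\pE[gf^2]\ge0$ whenever $\deg g+2\deg f\le D$. It has \emph{budget} $k$ if it satisfies $k-|x|\ge0$.
\end{definition}

\begin{definition}
An \emph{$(n,k)$-relaxation of size $R$} is a set $\cK\subseteq\R^{\binom{[n]}r}$ that is an affine image of an affine section of the cone of $R\times R$ PSD matrices, and that contains $(x_e)_e$ for every $x\in\{0,1\}^n$ with $|x|=k$. Its value on $G$ is $\val_\cK(G)=\sup_{y\in\cK}\sum_{e\in G}y_e$.
\end{definition}

The set $\cK$ is chosen before the input. It need not be symmetric or efficiently constructible. Degree-$D$ SoS with the constraint $|x|=k$ is an example of size $n^{O(D)}$.

\begin{theorem}\label{thm:main}
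Fix $r\ge2$, $\theta,\gamma\in(0,1/2)$, and $\epsilon>0$. Let $\beta=r-1-\theta$, $G\sim G^r(n,n^{-\beta})$, $k=\lfloor n^\gamma\rfloor$, and
\[
\Phi=\gamma+\tfrac12\min(\gamma,\theta).
\]
There is $\delta>0$ for which the following hold.
\begin{itemize}
\item (SoS lower bound) W.h.p.\ there is a pseudo-expectation of degree $\lfloor n^\delta\rfloor$ with budget $k$ that satisfies $e_G(x)\ge n^{\Phi-\epsilon}$.

\item (General lower bound) For every sequence of $(n,k)$-relaxations $\cK$ of size at most $\exp(n^\delta)$, w.h.p.\ $\val_\cK(G)\ge n^{\Phi-\epsilon}$.

\item (SoS upper bound) W.h.p.\ every degree-$4r$ pseudo-expectation with budget $k$ has $\pE e_G\le Cn^\Phi\sqrt{\log n}$.

\item (Counting upper bound) There is a constant-degree polynomial $f$ in the edge indicators such that $\E f(G)^2=o(1)$, while $f(H)\ge1$ for \emph{every} $n$-vertex hypergraph $H$ in which some $k$ vertices span at least $n^{\gamma+\gamma\theta+\epsilon}$ edges.
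\end{itemize}
\end{theorem}

We have $\gamma+\gamma\theta<\Phi$ throughout this range. In the planted model of \cite{DMW}, the planted set has order $n^{r\gamma-\alpha}$ edges. Hence in the nonempty window
\[
(r-1)\gamma-\tfrac12\min(\gamma,\theta)<\alpha<\beta\gamma,
\]
refutation takes polynomial time, but the programs above cannot exclude a set with this many edges from the null hypergraph.

The theorem also separates worst-case approximation ratios. The \emph{smallest $m$-edge subgraph} problem asks for the fewest vertices that span $m$ edges of a given graph. For every fixed $\epsilon>0$, it has a polynomial-time $O(n^{3-2\sqrt2+\epsilon})$-approximation \cite{CDK}, and $3-2\sqrt2<0.172$. A family of $(n,k)$-relaxations $\cK_k$ bounds the optimum from below by $\min\{k:\val_{\cK_k}(G)\ge m\}$.

\begin{corollary}
For every $\epsilon>0$ there is $\delta>0$ such that every such family of size at most $\exp(n^\delta)$ has integrality gap at least $n^{1/5-\epsilon}$.
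\end{corollary}

\begin{proof}
Take $r=2$, $\gamma=\theta=2/5$, and $m=\lfloor n^{3/5-\epsilon/2}\rfloor$. By Theorem~\ref{thm:main}, w.h.p.\ the relaxations give a bound of at most $n^{2/5}$. By the Chernoff and union bounds, w.h.p.\ every set of $s\le n^{3/5}$ vertices in $G(n,n^{-3/5})$ spans at most $Cs\log n$ edges. The optimum is therefore at least $m/(C\log n)$.
\end{proof}

We do not determine the threshold of these relaxations for $\theta>1/2$.

\section{Sum-of-squares lower bound}\label{sec:sos}

For a hypergraph $G$ on $N$ vertices, let $A_{uv}$ be the number of edges containing both $u$ and $v$, with $A_{uu}=0$. Call $G$ \emph{$d$-typical} if $\log^2N\le d\le\sqrt N$ and
\begin{enumerate}
\item[(T1)] all degrees lie in $[d/2,2d]$;
\item[(T2)] $A_{uv}\le6$ and $(A^2)_{uv}\le C\log N$ for all $u\ne v$;
\item[(T3)] $A\preceq \frac{Cd}N\one\one^\top+C\sqrt{d\log N}\,I$.
\end{enumerate}

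\begin{lemma}\label{lem:typical}
If $d=\binom{N-1}{r-1}q\in[\log^2N,\sqrt N]$, then $G^r(N,q)$ is $d$-typical with probability $1-O(1/N)$.
\end{lemma}

\begin{proof}
The Chernoff bound gives (T1). Each $A_{uv}$ is binomial with mean $O(N^{-1/2})$, which gives the first part of (T2). For the second part, reveal the edges through $u$. They cover $O(d)$ vertices. The number of other edges that contain $v$ and a further one of these vertices is binomial with mean $O(d^2/N)=O(1)$. It is thus $O(\log N)$ with probability $1-N^{-4}$. Together with the first part, this bounds $(A^2)_{uv}$.

Finally, $A-\E A$ is a sum of independent centered matrices of norm at most $r$, with total variance at most $r^2dI$. The matrix Bernstein inequality \cite{Tro} gives (T3).
\end{proof}

We first prove the lower bound with the edge count as the objective. Section~\ref{sec:lift} turns it into a constraint.

\begin{proposition}\label{prop:sos}
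Let $G$ be $d$-typical, $D\ge2r$, and $100D\log N\le k\le\sqrt N$. There is a degree-$D$ pseudo-expectation with budget $k$ such that
\[
\pE e_G\ge\frac{c\,k\sqrt{\min(k,d)}}{(D\log N)^8}.
\]
\end{proposition}

\subsection{A signed measure on clusters}

Let $p$ be the least even integer above $5D\log N$. For a small constant $c_0=c_0(r)$, set
\[
B=p+D,\qquad k_0=\frac k{8p}\ge2,\qquad \Delta=\min(k_0,d),\qquad
m=\frac{c_0k_0\sqrt\Delta}{B^6},\qquad \lambda=\frac m{|G|}\le1 .
\]
Choose $t\in[0,1]$ and $u\in[N]$ uniformly, and define three random vertex sets.
\begin{itemize}
\item The \emph{point} is $\{u\}$.
\item The \emph{star} is the union of $\{u\}$ and a random set of edges through $u$, each retained independently with probability $t\Delta/d$.
\item The \emph{cloud} contains each vertex independently with probability $t\Delta/N$.
\end{itemize}
Define a signed measure $\nu$ on vertex sets $X$, which we call clusters, by
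\[
\nu(h)=k_0\E h(\mathrm{point})+\frac{k_0}\Delta\big(\E h(\mathrm{star})+\E h(\mathrm{cloud})\big)
+\lambda\sum_{e\in G}\Big(h(e)-\sum_{u\in e}h(\{u\})\Big).
\]
The last term supplies $m$ edges but contributes nothing to the number of vertices.

\begin{lemma}\label{lem:cluster}
If $f\ne0$ has degree at most $B$ and $f(\varnothing)=0$, then $\nu(f^2)>0$.
\end{lemma}

\begin{proof}
Put $a_u=f(\{u\})$, $b_u=\sum_{e\ni u}(f(e)-a_u)$, and $g_e=\sum_{u\in e}a_u$, where $e$ ranges over $G$. Then
\[
\sum_ef(e)g_e=\sum_u\deg(u)a_u^2+a^\top b,\qquad
\sum_eg_e^2=\sum_u\deg(u)a_u^2+a^\top Aa .
\]
Since $f(e)^2\ge2f(e)g_e-g_e^2$, we obtain
\begin{equation}\label{eq:cancel}
\sum_e\Big(f(e)^2-\sum_{u\in e}a_u^2\Big)\ge2a^\top b-a^\top Aa .
\end{equation}

Let $\sigma_1^2,\sigma_2^2,\sigma_3^2$ be the means of $f^2$ on the point, star, and cloud. Every univariate polynomial $P$ of degree at most $j$ satisfies
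\begin{equation}\label{eq:markov}
|P'(0)|\le2j^2\|P\|_{L^\infty[0,1]}\le2j^2(j+1)\|P\|_{L^2[0,1]},
\end{equation}
by Markov's inequality and expansion in Legendre polynomials.

Given $u$ and $t$, the mean of $f(\mathrm{star})$ is a polynomial in $t$. Its degree is at most $6B$ by (T2), and its derivative at zero is $(\Delta/d)b_u$. Given $t$, the mean of $f(\mathrm{cloud})$ has degree at most $B$, and its derivative at zero is $\Delta\E_ua_u$. By \eqref{eq:markov} and Jensen's inequality,
\[
(\E_ub_u^2)^{1/2}\le CB^3\frac d\Delta\sigma_2,\qquad
|\E_ua_u|\le\frac{CB^3}\Delta\sigma_3 .
\]
By (T1), $\lambda\le2rm/(Nd)$. Using (T3) in \eqref{eq:cancel}, the signed part of $\nu(f^2)$ is at least
\[
-Cm\left(\frac{B^3}\Delta\sigma_1\sigma_2+\frac{B^6}{\Delta^2}\sigma_3^2+\sqrt{\frac{\log N}d}\,\sigma_1^2\right)
\ge-Cc_0k_0\left(\sigma_1^2+\frac{\sigma_2^2+\sigma_3^2}\Delta\right).
\]
For small $c_0$, this cancels at most half of the other terms. Their sum is positive because the cloud has full support.
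\end{proof}

\subsection{From clusters to a pseudo-expectation}

\begin{proof}[Proof of Proposition~\ref{prop:sos}]
\emph{Positivity.}
For an integer $M$, let $\mu_M(h)=h(\varnothing)+\nu(h-h(\varnothing))/M$. If $f=a+g$ with $a$ constant and $g(\varnothing)=0$, then
\[
\mu_M(f^2)=a^2+\frac{2a\nu(g)+\nu(g^2)}M .
\]
By Lemma~\ref{lem:cluster} and finite dimensionality, for large $M$ we have $\nu(g)^2\le M\nu(g^2)$ for all such $g$ of degree at most $B$. So $\mu_M(f^2)\ge0$ when $\deg f\le B$.

The function $f(X_1\cup\dots\cup X_M)$ has degree at most $\deg f$ in each $X_i$, and tensor products of PSD forms are PSD. Therefore
\[
\pE_0h:=\lim_{M\to\infty}\mu_M^{\otimes M}\big[h(X_1\cup\dots\cup X_M)\big]
\]
satisfies $\pE_01=1$ and $\pE_0f^2\ge0$ for $\deg f\le B$. The limit exists because it is an exponential in the finite-dimensional algebra of signed measures under union. It describes the union of a Poisson process with signed intensity $\nu$.

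\emph{Local distributions.}
Let $|S|\le B$. For $\varnothing\ne T\subseteq S$, the indicator of $X\cap S=T$ equals its own square and vanishes at $\varnothing$. Its $\nu$-mass is therefore nonnegative. Thus, on functions of $x\cap S$, the functional $\pE_0$ is the expectation for the union of a genuine Poisson process of subsets of $S$.

For $T\ne\varnothing$, put $\kappa(T)=\nu(\{X:X\supseteq T\})$, which is nonnegative by the definition of $\nu$. It follows that
\begin{equation}\label{eq:local}
\pE_0x_e\ge1-\exp(-\kappa(e))\ge\lambda/2\quad(e\in G),\qquad
\pE_0x_S\le\sum_{\mathcal P}\prod_{T\in\mathcal P}\kappa(T),
\end{equation}
where $\mathcal P$ ranges over partitions of $S$. The second inequality is a union bound, obtained by assigning each element of $S$ to a cluster that covers it.

Take $\zeta=1/k_0$. The mean of $(1+\zeta)^{|X|}-1$ is $\zeta$ for the point, and at most $C\Delta\zeta$ for the star and the cloud. Hence
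\[
\sum_{T\ne\varnothing}\zeta^{|T|}\kappa(T)=\nu\big((1+\zeta)^{|X|}-1\big)
\le C+m\big((1+\zeta)^r-1-r\zeta\big)\le C .
\]
Exponentiating and using \eqref{eq:local} gives $\sum_{|S|=s}\pE_0x_S\le Ck_0^s$ for $s\le B$. Thus $\pE_0|x|^p\le C(pk_0)^p$. With $z=2|x|/k$, this says that $\pE_0z^p\le C4^{-p}$.

\emph{The budget.}
Let $\deg f\le D/2$, and let $\|f\|_1$ be the sum of the absolute values of its coefficients. The univariate polynomial $2-z+z^p$ is nonnegative on $\R$, so it is a sum of squares. Also, $z^p$ has nonnegative coefficients, and $0\le\pE_0x_{S\cup T}\le\pE_0x_S$ for $|S\cup T|\le B$. Consequently,
\[
\pE_0[(2-z)f^2]\ge-\pE_0[z^pf^2]\ge-C4^{-p}\|f\|_1^2\ge-CN^{-6D}\|f\|_1^2 .
\]
Let $\E_1$ be the uniform average over sets of size at most $D/2$. On these sets $2-z\ge1$, and M\"obius inversion gives $\E_1f^2\ge N^{-3D}\|f\|_1^2$. Hence $\pE=(\pE_0+\E_1)/2$ has budget $k$. By \eqref{eq:local}, $\pE e_G\ge m/4$, which is at least the stated bound.
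\end{proof}

\subsection{Imposing the edge count as a constraint}\label{sec:lift}

\begin{proof}[Proof of Theorem~\ref{thm:main} (SoS lower bound)]
Set $D=\lfloor n^\delta\rfloor$, $D'=2D+8r$, $\Gamma=(D'\log n)^9$, and $J=\lceil64\Gamma^2D\rceil$. Choose $J$ disjoint vertex sets of size $N=\lfloor n/J\rfloor$. For small $\delta$, Lemma~\ref{lem:typical} shows that w.h.p.\ all the induced hypergraphs are $d$-typical, with $d\asymp n^\theta/J^{r-1}$. Let $e_j$ count the selected edges in part $j$. Put
\[
U=C(k/J)\sqrt{\min(k/J,d)\log N},
\]
the upper bound of Proposition~\ref{prop:upper} below for budget $k/J$.

Proposition~\ref{prop:sos} gives a degree-$D'$ pseudo-expectation $\pE_j$ on part $j$, with budget $k/J$ and $\pE_je_j\ge U/\Gamma$. Whenever $\pE_jx_e>0$, the functional $h\mapsto\pE_j[x_eh]/\pE_jx_e$ is a degree-$4r$ pseudo-expectation with the same budget. So Proposition~\ref{prop:upper} gives $\pE_je_j^2\le U\pE_je_j\le U^2$.

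Let $\pE$ be the product of the $\pE_j$, with all other variables set to zero. It has budget $k$. Fix $f$ of degree at most $D/2$. Write $\|h\|^2=\pE h^2$, and let $f_j$ be obtained from $f$ by applying $\pE_j$ in part $j$. Each monomial of $f$ involves at most $D$ parts. The orthogonal decomposition of a tensor product therefore gives
\[
\sum_j\|f-f_j\|^2\le D\|f\|^2,\qquad \sum_j\|f_j\|^2\ge(J-D)\|f\|^2 .
\]
Since $e_j$ is a sum of squares, the Cauchy--Schwarz inequality yields
\[
\pE[e_jf^2]\ge\pE[e_jf_j^2]+2\pE[e_jf_j(f-f_j)]
\ge\frac U\Gamma\|f_j\|^2-2U\|f\|\,\|f-f_j\| .
\]
Summing over $j$,
\[
\pE[e_Gf^2]\ge U\Big(\frac{J-D}\Gamma-2\sqrt{JD}\Big)\|f\|^2\ge\frac{UJ}{2\Gamma}\|f\|^2 .
\]
Finally, $UJ/(2\Gamma)\ge n^\Phi/(D\log n)^C\ge n^{\Phi-\epsilon}$ for small $\delta$.
\end{proof}

\section{Lower bound for general semidefinite relaxations}\label{sec:sdp}

The next proposition holds for every hypergraph. It says that after a random relabeling of the vertices, no relaxation of size $R$ is much stronger than SoS of degree polylogarithmic in $R$.

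\begin{proposition}\label{prop:transfer}
Let $\cK$ be an $(n,k)$-relaxation of size $R_0$. Put $R=R_0+1+n^r$, $L=\lceil20\log R\rceil$, and $\ell=L^5$, and assume $k\ge4\ell$. Suppose that a pseudo-expectation of degree $2\ell+2$ with budget $k/2$ has $\pE e_G\ge CL^{10r}\tau$, where $\tau\ge1$. For a uniformly random permutation $\sigma$ of $[n]$,
\[
\Pr[\val_\cK(\sigma G)\le\tau]\le1/n .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} (general lower bound)]
Here $L=O(n^\delta)$. For small $\delta$, Lemma~\ref{lem:typical} and Proposition~\ref{prop:sos} show that w.h.p.\ the hypothesis of Proposition~\ref{prop:transfer} holds with $\tau=n^{\Phi-\epsilon}$. The hypergraphs $\sigma G$ and $G$ have the same law.
\end{proof}

We work with uniformly distributed tuples $v\in[n]^k$. Call a function \emph{exchangeable} if it is invariant under permutations of the $k$ coordinates. Such a function has a Hoeffding decomposition
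\[
h=\sum_sh^{=s},\qquad h^{=s}(v)=\sum_{I\subseteq[k],\,|I|=s}h_s(v_I),
\]
where $h_s$ is symmetric and has mean zero in each argument. Its degree is the largest $s$ with $h^{=s}\ne0$. Let $\mathsf Nh=\sum_ssh^{=s}$ and $T_t=e^{-t\mathsf N}$. The operator $T_t$ averages over resampling each coordinate with probability $1-e^{-t}$. For matrix-valued functions, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the $L^1$ and $L^2$ norms of the Frobenius norm.

\subsection{Approximation by squares}

\begin{lemma}\label{lem:squares}
Let $Q$ be an exchangeable $R\times R$ matrix function with $0\preceq Q\preceq I$. Then
\[
T_1Q=\sum_{i=1}^{2L}T_{t_i}(K_i^2)+Z,
\]
where $t_i\ge0$, $Z\succeq0$, and $\|Z\|_2^2\le Re^{-L}$. Each $K_i$ equals $T_{1/(4L^2)}B_i$ for an exchangeable function with $0\preceq B_i\preceq I$.
\end{lemma}

\begin{proof}
Suppose that $P$ is exchangeable, $0\preceq P\preceq I$, and $w=\E\tr P>Re^{-L}$. Put $P_t=T_tP$. For $t>0$, all values of $P_t$ are positive definite on the range of $\E P$, and we restrict to that range. By Jensen's inequality, $\psi(t)=\E\tr(P_t\log P_t)$ lies in $[-wL,0]$.

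For positive definite $X,Y$,
\[
\tr\big[(X-Y)(\log X-\log Y)\big]\ge4\|\sqrt X-\sqrt Y\|_F^2 .
\]
Indeed, expanding both sides in eigenbases of $X$ and $Y$ reduces this to the scalar inequality. Apply it to values of $P_t$ that differ by resampling one coordinate. We obtain
\[
-\psi'(t)=\langle\mathsf NP_t,\log P_t\rangle\ge4\langle\sqrt{P_t},\mathsf N\sqrt{P_t}\rangle .
\]
So for some $t\in(0,1/(4L)]$, the function $B=\sqrt{P_t}$ satisfies $\langle B,\mathsf NB\rangle\le wL^2$.

Let $t'=1/(4L^2)$, $K=T_{t'}B$, and $P'=T_{t'}(B^2)-K^2$. This is a conditional variance, so $0\preceq P'\preceq I$. Moreover,
\[
T_{t+t'}P=K^2+P',\qquad
\E\tr P'=\|B\|_2^2-\|T_{t'}B\|_2^2\le2t'\langle B,\mathsf NB\rangle\le w/2 .
\]
Start with $P=Q$ and repeat on the remainder. After at most $2L$ steps, its mean trace is at most $Re^{-L}$, and the elapsed time is at most $1$. Applying the semigroup for the remaining time proves the lemma, with any unused $K_i$ equal to zero.
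\end{proof}

\subsection{Random labels}

Let $\pi:[n]\to[n]$ be a uniformly random \emph{function}. For $\eta\in[0,1]$ and exchangeable $h$, define
\[
\cL_\eta(h)=\sum_{S\subseteq[n],\,|S|\le2\ell}\eta^{|S|}\,\pE[x_S]\;h_{|S|}\big((\pi(u))_{u\in S}\big).
\]
This functional depends on $\pi$. It satisfies $\cL_\eta(1)=1$ and $\cL_\eta T_t=\cL_{\eta e^{-t}}$. For a hypergraph $H$, put $\widehat e_H(v)=\sum_{e\in H}\prod_{a\in e}N_a(v)$, where $N_a(v)$ is the multiplicity of $a$ in $v$. This function has degree at most $r$.

\begin{lemma}\label{lem:labels}
For exchangeable $h$ and $K$, the following hold.
\begin{enumerate}
\item[(a)] $\E_\pi\cL_\eta(h)=\E h$ and $\E_\pi\|\cL_\eta(h)\|_F^2\le\sum_s\eta^{2s}\|h^{=s}\|_2^2$.
\item[(b)] If $\deg K\le\ell$, then $\cL_\eta(KK^\top)\succeq0$ for every $\pi$.
\item[(c)] For every $\pi$ and $H$, we have $\cL_\eta(\widehat e_H)\ge\eta^r\sum_{e\in G:\,\pi(e)\in H}\pE x_e$.
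\end{enumerate}
\end{lemma}

\begin{proof}
The terms for distinct $S$ are orthogonal functions of $\pi$. We have $0\le\pE x_S\le1$. For $s\le2\ell\le k/2$, the budget gives
\[
\sum_{|S|=s}\pE x_S\le\frac{(k/2)^s}{s!}\le\binom ks .
\]
Since $\|h^{=s}\|_2^2=\binom ks\|h_s\|_2^2$, part (a) follows.

Replacing $\pE x_S$ by $\eta^{|S|}\pE x_S$ amounts to deleting each vertex independently with probability $1-\eta$. This preserves positivity and the budget. So we may take $\eta=1$ in (b) and (c).

For $|x|\le k$, form a tuple from the labels $\pi(u)$, $u\in x$, and $k-|x|$ fresh uniform labels. The mean of $h$ on this tuple is
\[
h^\pi(x)=\sum_Sx_S\,h_{|S|}\big((\pi(u))_{u\in S}\big).
\]
Thus $\cL_1(h)=\pE h^\pi$ if $\deg h\le2\ell$. Orthogonality in the fresh labels gives
\[
(KK^\top)^\pi(x)=\sum_{j\le\ell}\binom{k-|x|}j\,\E_{w\in[n]^j}\big[F_{j,w}(x)F_{j,w}(x)^\top\big],
\]
where $F_{j,w}(x)=\sum_Sx_SK_{|S|+j}((\pi(u))_{u\in S},w)$ has degree at most $\ell-j$. Similarly,
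\[
(\widehat e_H)^\pi(x)=\sum_{|S|\le r}\binom{k-|x|}{r-|S|}\,p_S\,x_S^2,
\]
where $p_S$ is the probability that the labels of $S$ and $r-|S|$ fresh labels form an edge of $H$. Both formulas are identities of multilinear polynomials, since they have degree at most $k$ and hold for all $|x|\le k$.

For $j\le\ell$, the polynomial $\binom{k-t}j$ is nonnegative on $[0,k/2]$. By the Markov--Luk\'acs theorem, it equals $t\,s_0(t)+(k/2-t)s_1(t)$ for sums of squares $s_0,s_1$ of degree at most $j$. As $|x|=\sum_ux_u^2$, every term in the two formulas has PSD pseudo-expectation. This proves (b). Keeping only the terms with $S\in G$ proves (c).
\end{proof}

\begin{lemma}\label{lem:almost}
Let $Q$ be as in Lemma~\ref{lem:squares}, and let $\eta=L^{-9}$. The expected Frobenius distance from $\cL_\eta(T_1Q)$ to the PSD cone is at most $CLRe^{-L/2}$.
\end{lemma}

\begin{proof}
Let $\bar K_i$ be the part of $K_i$ of degree at most $\ell$, and let $\Sigma=\sum_iT_{t_i}(\bar K_i^2)$. By Lemma~\ref{lem:labels}(b), $\cL_\eta(\Sigma)\succeq0$. We bound $\E_\pi\|\cL_\eta(T_1Q-\Sigma)\|_F$ in three parts.

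\emph{Levels $s\le L$.}
Since $\|K_i-\bar K_i\|_2\le\sqrt R\,e^{-L^3/4}$, we have $\|T_1Q-\Sigma-Z\|_1\le4LRe^{-L^3/4}$. Every function satisfies $\|h^{=s}\|_2\le(2kn)^s\|h\|_1$, and $2kn\le e^L$. Thus each of these levels of $T_1Q-\Sigma$ has $L^2$ norm at most $2\sqrt R\,e^{-L/2}$. By Lemma~\ref{lem:labels}(a), together they contribute at most $CL\sqrt R\,e^{-L/2}$.

\emph{Levels $s>L$ of $T_1Q$.}
These contribute at most $\eta^L\sqrt R$, again by Lemma~\ref{lem:labels}(a).

\emph{Levels $s>L$ of $\Sigma$.}
The matrix polynomial $z\mapsto\cL_z(\Sigma)$ has degree at most $2\ell$ and is PSD on $[0,1]$. On this interval,
\[
\E_\pi\|\cL_z(\Sigma)\|_F\le\E\tr\Sigma\le\sum_i\|K_i\|_2^2\le R .
\]
By the Markov brothers' inequality, a polynomial of degree $j$ bounded by $1$ on $[0,1]$ has $s$th coefficient of size at most $(2j)^{2s}/(2s)!\le(ej/s)^{2s}$. By duality, the same holds for polynomials with values in a normed space. Hence these levels contribute at most
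\[
R\sum_{s>L}\eta^s(2e\ell/s)^{2s}\le R\sum_{s>L}(4e^2/L)^s\le Re^{-L}.\qedhere
\]
\end{proof}

\subsection{Completing the transfer}

We use two standard results. First, if a set is an affine image of an affine section of the $R_0\times R_0$ PSD cone, then the matrix of slacks between finitely many valid inequalities and finitely many of its points has PSD rank at most $R_0+1$ \cite{GPT,FMPTW}. Second, a matrix with entries in $[0,b]$ and PSD rank at most $R$ has a size-$R$ PSD factorization whose factors all have operator norm at most $\sqrt{Rb}$ \cite{BDP}.

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Note that $\tau\le n^r$. Let $\cF$ be the family of hypergraphs $H$ with $\val_\cK(H)\le\tau$. Call a tuple $v$ \emph{good} if all its multiplicities are at most $L$. The probability that $v$ is not good is at most $n/L!$.

Let $x(v)$ be a $k$-set containing the entries of $v$, chosen exchangeably. For good $v$ and $H\in\cF$,
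\[
L^r\tau-\widehat e_H(v)=L^r\big(\tau-e_H(x(v))\big)+\sum_{e\in H}\Big(L^rx(v)_e-\prod_{a\in e}N_a(v)\Big).
\]
As a matrix indexed by $(H,v)$, the first term has PSD rank at most $R_0+1$. The second has nonnegative rank at most $n^r$. We can therefore write
\begin{equation}\label{eq:factor}
\big(L^r\tau-\widehat e_H(v)\big)\one\{v\text{ good}\}=\langle P_H,Q(v)\rangle ,
\end{equation}
where $Q$ is exchangeable, $0\preceq Q\preceq I$, $P_H\succeq0$, and $\|P_H\|_F\le R^3L^r$.

Apply $\cL_\eta T_1$ to \eqref{eq:factor}, with $\eta=L^{-9}$. Recall that $e^{-L/2}\le R^{-10}$. By Lemma~\ref{lem:almost}, except with probability $R^{-2}$ over $\pi$, the right side is at least $-1/2$ for all $H\in\cF$ simultaneously.

Removing the indicator on the left changes the function by a combination of $\one\{v\text{ not good}\}$ and the functions $\one\{v\text{ not good}\}\prod_{a\in e}N_a$. These functions do not depend on $H$. There are at most $R$ of them, their coefficients have size at most $L^r\tau$, and their $L^2$ norms are at most $k^r\sqrt{n/L!}=R^{-\omega(1)}$. By Lemma~\ref{lem:labels}(a), except with probability $R^{-2}$, the resulting change is at most $1/2$ for all $H$. Lemma~\ref{lem:labels}(c) now shows that, with probability at least $1-2R^{-2}$,
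\begin{equation}\label{eq:uniform}
\sum_{e\in G:\,\pi(e)\in H}\pE x_e\le2\cdot3^rL^{10r}\tau\qquad\text{for all }H\in\cF .
\end{equation}

Let $V_\pi$ be the set of vertices whose label is shared by no other vertex. Extend $\pi|_{V_\pi}$ uniformly to a permutation $\sigma$. Then $\sigma$ is uniform and independent of $V_\pi$. Every edge lies in $V_\pi$ with probability at least $(1-r/n)^n\ge c$. Hence
\[
W=\sum_{e\in G,\,e\subseteq V_\pi}\pE x_e\in[0,\pE e_G]
\]
is at least $(c/2)\pE e_G$ with probability at least $c/2$. If this happens and $\sigma G\in\cF$, then \eqref{eq:uniform} fails for $H=\sigma G$, provided that the constant in the proposition is large enough. By independence, $(c/2)\Pr[\sigma G\in\cF]\le2R^{-2}$.
\end{proof}

\section{Refutation upper bounds}

\subsection{Upper bound for sum-of-squares}

The SoS upper bound in Theorem~\ref{thm:main} follows from Lemma~\ref{lem:typical} and the next proposition.

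\begin{proposition}\label{prop:upper}
If $G$ is $d$-typical and $1\le k\le\sqrt N$, then every degree-$4r$ pseudo-expectation with budget $k$ has $\pE e_G\le Ck\sqrt{\min(k,d)\log N}$.
\end{proposition}

\begin{proof}
For distinct $u,v\in e$, the polynomial $x_ux_v-x_e$ equals its own square. So $\pE e_G\le W:=\pE x^\top Ax$. By (T3),
\[
W\le Cdk^2/N+Ck\sqrt{d\log N}\le Ck\sqrt{d\log N}.
\]
By the Cauchy--Schwarz inequality and (T2),
\[
W^2\le k\,\pE\sum_wx_w(Ax)_w^2\le k(6W+Ck^2\log N),
\]
so also $W\le Ck^{3/2}\sqrt{\log N}$.
\end{proof}

\subsection{Upper bound for subgraph counts}

\begin{proposition}\label{prop:count}
Fix $0<a<b<r-1$ and an integer $\ell\ge1$. There is a constant $T$ with the following property. If $H$ has at most $k$ vertices and minimum degree $d$, and $|V(F)|\ge b|F|$ for all $F\subseteq H$ with $|F|\le T$, then
\[
d\le\ell+T(k+1)^{r-1-a+2/\ell}.
\]
\end{proposition}

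\begin{proof}[Proof of Theorem~\ref{thm:main} (counting upper bound)]
Choose $0<a<b<\beta$ and $\ell$ such that $\beta-a+2/\ell<\epsilon$. Call an edge set $F$ an \emph{obstruction} if $|F|\le T$ and $F$ is minimal subject to $|V(F)|<b|F|$. Let $f$ count the obstructions. It has degree at most $T$.

A set of $k$ vertices spanning $n^{\gamma+\gamma\theta+\epsilon}$ edges contains a subhypergraph of minimum degree at least $n^{\gamma\theta+\epsilon}$. By Proposition~\ref{prop:count}, it contains an obstruction.

The function $|V(F)|-b|F|$ is submodular, and it is nonnegative on the intersection of two distinct obstructions. It is therefore negative on the union of any two obstructions. Each of the finitely many possible unions $F$ has expected count $O(n^{|V(F)|-\beta|F|})=o(1)$ in $G$. Thus $\E f(G)^2=o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Assume $d>\ell$. Set $\omega_0=0$, $j_i=\lceil a-\omega_{i-1}\rceil$, and $\omega_i=\omega_{i-1}+j_i-a$. Then $\omega_i\in[0,1)$, $0\le j_i\le r-1$, and $\sum_{i\le\ell}j_i\ge a\ell$.

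Fix a vertex $v_0$ and call it \emph{pinned}. At step $i\le\ell$, choose an unused edge $e_i$ containing $v_{i-1}$. Among its previously unseen vertices, leave the first $j_i$ unpinned, or all of them if there are fewer. Pin the rest. Let $v_i$ be the first new unpinned vertex, or $v_{i-1}$ if there is none. There are at least $(d-\ell)^\ell$ such walks.

We claim that after step $i$, every set $U$ of unpinned vertices satisfies
\begin{equation}\label{eq:walk}
|U|-a\,|\{h\le i:e_h\cap U\ne\varnothing\}|\le\omega_i\one\{v_i\in U\}.
\end{equation}
We use induction on $i$. If $U$ misses $e_i$, then $v_{i-1}\notin U$, and the left side is at most zero. Otherwise, let $U$ contain $s\le j_i$ new vertices. The left side is at most $\omega_{i-1}\one\{v_{i-1}\in U\}+s-a$. If $s<j_i$, this is at most $\omega_i-1<0$. If $s=j_i\ge1$, it is at most $\omega_i$, and $v_i\in U$. If $j_i=0$, then $v_i=v_{i-1}$, and the claim again follows.

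Define the \emph{anchor} of a walk to be the set consisting of its pinned vertices and $v_\ell$. Its size is at most $\rho=2+(r-1-a)\ell$. Start from a fixed anchor, and add the walks with this anchor one at a time. By \eqref{eq:walk}, a walk that adds $s$ vertices adds at least $s/a$ edges. So every partial union $F$ satisfies $|V(F)|\le\rho+a|F|$.

Choose $T>\ell+\rho/(b-a)$. By hypothesis, no partial union has between $T-\ell$ and $T$ edges. Each walk adds at most $\ell$ edges, so the full union has fewer than $T$ edges. Each anchor thus belongs to at most $T^\ell$ walks. There are at most $(k+1)^\rho$ anchors, so $(d-\ell)^\ell\le T^\ell(k+1)^\rho$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BCCFV} A.~Bhaskara, M.~Charikar, E.~Chlamt\'a\v c, U.~Feige, and A.~Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. \emph{STOC}, 2010.

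\bibitem{BCGVZ} A.~Bhaskara, M.~Charikar, V.~Guruswami, A.~Vijayaraghavan, and Y.~Zhou. Polynomial integrality gaps for strong SDP relaxations of densest $k$-subgraph. \emph{SODA}, 2012.

\bibitem{BRST} G.~Blekherman, A.~Raymond, M.~Singh, and R.~Thomas. Simple graph density inequalities with no sum of squares proofs. \emph{Combinatorica}, 2020.

\bibitem{BDP} J.~Bri\"et, D.~Dadush, and S.~Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. \emph{Math. Program.}, 2015.

\bibitem{BC} B.~Bukh and D.~Conlon. Rational exponents in extremal graph theory. \emph{J. Eur. Math. Soc.}, 2018.

\bibitem{CDK} E.~Chlamt\'a\v c, M.~Dinitz, and R.~Krauthgamer. Everywhere-sparse spanners via dense subgraphs. \emph{FOCS}, 2012.

\bibitem{CM} E.~Chlamt\'a\v c and P.~Manurangsi. Sherali--Adams integrality gaps matching the log-density threshold. arXiv:1804.07842.

\bibitem{DMW} A.~Dhawan, C.~Mao, and A.~S.~Wein. Detection of dense subhypergraphs by low-degree polynomials. arXiv:2304.08135.

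\bibitem{FMPTW} S.~Fiorini, S.~Massar, S.~Pokutta, H.~R.~Tiwary, and R.~de~Wolf. Linear vs.\ semidefinite extended formulations: exponential separation and strong lower bounds. \emph{STOC}, 2012.

\bibitem{FS} D.~Fu and Y.~Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.

\bibitem{GPT} J.~Gouveia, P.~Parrilo, and R.~Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.}, 2013.

\bibitem{Gri} D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret. Comput. Sci.}, 2001.

\bibitem{JPRX} C.~Jones, A.~Potechin, G.~Rajendran, and J.~Xu. Sum-of-squares lower bounds for densest $k$-subgraph. \emph{STOC}, 2023.

\bibitem{KL} P.~K.~Kothari and A.~D.~Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

\bibitem{KVWX} P.~K.~Kothari, S.~Vempala, A.~S.~Wein, and J.~Xu. Is planted coloring easier than planted clique? \emph{COLT}, 2023.

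\bibitem{KW} P.~Kuang and Y.~Wang. A phase transition for small dense subhypergraphs. arXiv:2609.23720.

\bibitem{KLM} A.~Kurpisz, S.~Lepp\"anen, and M.~Mastrolilli. An unbounded sum-of-squares hierarchy integrality gap for a polynomially solvable problem. \emph{Math. Program.}, 2017.

\bibitem{LRS} J.~R.~Lee, P.~Raghavendra, and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. \emph{STOC}, 2015.

\bibitem{NS} N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity}, 1994.

\bibitem{Tro} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.

\end{thebibliography}
\end{document}
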